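# Minimax change point estimators with an unstable first-stage and near-weak instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a single change in the coefficients of endogenous regressors can be dated when the first-stage follows an unknown deterministic path. Our main result concerns independent Gaussian vectors with known covariance, whose means move freely in one known compact convex set before the change and in a disjoint one after it. For every convex loss that vanishes only at zero and grows polynomially, the large-sample minimax risk is the same as if the means were fixed at the two closest points of these sets. The Bayes estimator for those two points never exceeds this risk, whatever the sample size, date and path. From this result we derive the efficiency bound for the change point in a linear model with near-weak instruments and a first-stage confined to a known set. A feasible estimator attains the bound under a rank condition, weak dependence and polynomially weakening instruments. We also compute the gain from knowing that the first-stage is common.

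## 1 Introduction

Structural macroeconomic relationships shift over time, and the date of the shift is often the object of interest - Clarida, Galí and Gertler (2000), Hall, Han and Boldea (2012). The link between instruments and endogenous regressors shifts too - Magnusson and Mavroeidis (2014), Antoine and Boldea (2018). Both kinds of change move the reduced form, so either can be mistaken for the other.

The usual response is to assume that the first-stage has a few change points, estimate them, and date the structural change by two-stage least squares (2SLS) - Hall, Han and Boldea (2012), Boldea, Hall and Han (2012), Perron and Yamamoto (2014). Antoine, Boldea and Zaccaria (2024), henceforth ABZ, extend this approach to near-weak instruments. They show that a first-stage common to both regimes improves the estimators of the coefficients. For the date they keep the 2SLS estimator, and their rate for it comes from a change in the coefficients of exogenous regressors.

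This leaves three questions open. How accurately can the instruments themselves date a change? How much does a common first-stage help? How much is lost if the first-stage changes in every period? We answer them for one structural change and a deterministic first-stage path in a known set.

Our main result is that *arbitrary instability is no more harmful than one suitably chosen simultaneous change*. Suppose independent Gaussian observations with known covariance have means in a known compact convex set before the change, and in a disjoint one after it. Pretend that the means equal the two closest points of these sets, and compute the Bayes estimator of the date under a flat prior. For convex losses satisfying Assumption 1, its risk never exceeds the large-sample minimax risk of the two-point problem. Hence a problem with one nuisance vector per observation has exactly the same limiting minimax risk as a problem with none. The mean absolute error is at most $4\log 2/\mathcal I$ in every sample size, where $\mathcal I$ is the squared Mahalanobis distance between the sets.

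We then obtain *the efficiency bound for the change point under near-weak identification*, without assuming normality. If the convex hull of the admissible first-stages contains a matrix that annihilates the change, the change fraction cannot be estimated consistently. Otherwise, when the first-stage is of order $1/r_T$, the error is at least of order $r_T^2$ observations, with an explicit constant. Under a rank condition, weak dependence and a polynomial rate $r_T$, *a feasible estimator attains this constant* uniformly over first-stage paths. It involves no pre-test for first-stage changes.

When the distributions on both sides of the change are fixed, the efficiency of Bayes estimators is classical - Ibragimov and Has'minskii (1981), Rubin and Song (1995). Ritov (1990) allows these two distributions to be unknown, and Casini and Perron (2021) develop quasi-Bayes estimators for regressions. Least favorable pairs are known to solve composite problems in testing - Huber and Strassen (1973), Goldenshluger, Juditsky and Nemirovski (2015) - and in sequential detection - Unnikrishnan, Veeravalli and Meyn (2011).

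Those arguments use the fact that a stronger signal moves the statistic in the right direction. For dating this fails: a stronger signal on one side pushes the estimator towards the other side, and enlarges the errors made there. The new ingredient is an inequality showing that these additional errors never outweigh the errors removed. We are not aware of an earlier exact minimax result for dating with freely varying means.

Section 2 presents the framework and Section 3 the Gaussian result. Section 4 treats near-weak instruments, and Section 5 the gain from a common first-stage. Section 6 concludes. All proofs are in the Appendix.

## 2 Framework and examples

Let $X_t$ contain $p$ endogenous regressors and $Z_t$ contain $q\ge p$ instruments. For $t=1,\dots,T$,

$$
y_t=\begin{cases}X_t'\theta_1+u_t,& t\le\tau,\\ X_t'\theta_2+u_t,& t>\tau,\end{cases}
\qquad E(Z_tu_t)=0,\qquad E(Z_tX_t')=\frac{\Pi_t}{r_T},\qquad \Pi_t\in\mathcal A. \tag{2.1}
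$$

Here $\theta_1\ne\theta_2$, and $\mathcal A$ is a compact set of $q\times p$ matrices. When $E(Z_tZ_t')=I_q$, the matrix $\Pi_t/r_T$ is the first-stage coefficient. The path $(\Pi_t)$ is deterministic and otherwise unrestricted.

We omit exogenous regressors, since a fixed change in their coefficients reveals the date without help from the instruments. Controls that are uncorrelated with the instruments can be left in $u_t$.

Let $m_t=\operatorname{vec}(Z_ty_t,\ Z_tX_t')$. Then $E(m_t)=\mu_t/r_T$, where

$$
\mu_t\in\mathcal C_1\ \text{ for }t\le\tau,\qquad \mu_t\in\mathcal C_2\ \text{ for }t>\tau, \tag{2.2}
$$

and

$$
\mathcal C_i=\{\operatorname{vec}(\Pi\theta_i,\Pi):\Pi\in\operatorname{conv}\mathcal A\}.
$$

These sets are compact and convex. They are disjoint if and only if $\Pi(\theta_2-\theta_1)\neq0$ for all $\Pi\in\operatorname{conv}\mathcal A$.

**Common first-stage.** If $\mathcal A=\{\Pi\}$, each $\mathcal C_i$ is a point. This is the restriction used by ABZ.

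**External instruments of varying relevance.** A narrative fiscal shock may predict government spending much better in some periods than in others. With $p=q=1$, the set $\mathcal A=[\underline\pi,\overline\pi]$, $\underline\pi>0$, fixes the sign and range of this relationship but not its timing.

**Drifting coefficients.** A policy coefficient may drift within one interval before a reform and within a disjoint interval after it. With the first-stage of the previous example, the pairs $(\pi\theta,\pi)$ again form two disjoint compact convex sets, so Section 3 applies.

Like ABZ, we let the second moments of the data change. A change in the variance of $m_t$ therefore need not signal a structural change. A researcher willing to assume that the structural errors have stable second moments has additional information - see Perron and Yamamoto (2015) - and our lower bounds do not apply to that smaller model.

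Given a positive definite matrix $\Omega$, let $\Delta$ minimize $x'\Omega^{-1}x$ over $\mathcal C_2-\mathcal C_1$. Write $\Delta=\mu_2^*-\mu_1^*$ with $\mu_i^*\in\mathcal C_i$, and set

$$
\mathcal I=\Delta'\Omega^{-1}\Delta,\qquad w=\Omega^{-1}\Delta,\qquad c=\tfrac12w'(\mu_1^*+\mu_2^*). \tag{2.3}
$$

The first-order condition gives $w'x\ge\mathcal I$ on $\mathcal C_2-\mathcal C_1$. Hence

$$
w'\mu-c\le-\mathcal I/2\ \text{ on }\mathcal C_1,\qquad w'\mu-c\ge\mathcal I/2\ \text{ on }\mathcal C_2, \tag{2.4}
$$

with equality at $\mu_1^*$ and $\mu_2^*$. The triple $(w,c,\mathcal I)$ is unique even when the closest pair is not.

**Assumption 1** (Regularity of the loss). *The function $\ell:\mathbb R\to[0,\infty)$ is convex, satisfies $\ell(x)=0$ if and only if $x=0$, and grows at most polynomially.*

Assumption 1 covers absolute and squared error, as well as asymmetric losses.

## 3 Minimax change point estimators in the Gaussian model

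In this section, $\mathcal C_1$ and $\mathcal C_2$ are any two known disjoint compact convex sets in $\mathbb R^d$. We observe independent vectors $m_t\sim\mathcal N(\mu_t,\Omega)$, $t=1,\dots,T$, with $\Omega$ known. The means satisfy (2.2) for an unknown $\tau\in\{0,\dots,T\}$. Define

$$
L(j)=-\sum_{t=1}^j(w'm_t-c),\qquad
\hat\tau=\underset{a\in\{0,\dots,T\}}{\arg\min}\ \sum_{j=0}^T\ell(a-j)e^{L(j)}. \tag{3.1}
$$

Throughout, ties are resolved by taking the smallest minimizer. For absolute loss, $\hat\tau$ is the median of the dates under the weights $e^{L(j)}$.

To describe its risk, let $\mathbb G$ be either $\mathbb Z$ or $\mathbb R$, with $dx$ denoting counting or Lebesgue measure. Let $W$ be a two-sided standard Brownian motion, and set

$$
\Lambda(x)=\exp\{\sqrt{\mathcal I}\,W(x)-\mathcal I|x|/2\},\qquad
\xi_k=\underset{a\in\mathbb G}{\arg\min}\int_{\mathbb G}\ell(a-x)k(x)\Lambda(x)\,dx. \tag{3.2}
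$$

We write $\xi_1$ when $k\equiv1$. It is the error of the flat-prior Bayes estimator in the two-point problem with an infinite sample. We denote $E\ell(\xi_1)$ by $R_\ell(\mathcal I)$ when $\mathbb G=\mathbb Z$, and by $R_\ell^*$ when $\mathbb G=\mathbb R$ and $\mathcal I=1$.

**Theorem 1** (Minimax risk under arbitrary instability). *In the Gaussian model, under Assumption 1:*

*(i) For every $T$, every $\tau$ and every deterministic path satisfying (2.2),*

$$E\,\ell(\hat\tau-\tau)\le R_\ell(\mathcal I).$$

*(ii) Suppose it is known that $\mu_t=\mu_1^*$ for $t\le\tau$ and $\mu_t=\mu_2^*$ for $t>\tau$. Then*

$$\liminf_{T\to\infty}\ \inf_{\tilde\tau}\ \max_\tau E\,\ell(\tilde\tau-\tau)\ge R_\ell(\mathcal I),$$

*where the infimum is over all integer-valued, possibly randomized, estimators. Consequently, the minimax risks of the two-point model and of the full model both converge to $R_\ell(\mathcal I)$.*

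*(iii) For $\ell(x)=|x|$, we have $R_\ell(\mathcal I)\le4\log2/\mathcal I$.*

Part (i) needs no trimming and no approximation for small changes. By (2.4), a path other than the least favorable one multiplies the two-point likelihood by a deterministic function that peaks at the true date. Truncation at the ends of the sample has the same effect. The next theorem shows that no such distortion can raise the risk.

**Theorem 2** (Comparison of risks). *Let Assumption 1 hold and $\mathcal I>0$. Let $k:\mathbb G\to[0,1]$ be deterministic, nondecreasing on $x\le0$ and nonincreasing on $x\ge0$, with $\int k>0$. Then*

$$E\ell(\xi_k)\le E\ell(\xi_1)<\infty.$$

*If $\mathbb G=\mathbb R$, equality holds for $k_+=1_{[0,\infty)}$ and for $k_-=1_{(-\infty,0]}$. For absolute loss, $R_\ell^*=4\log2$.*

For squared loss, $R_\ell^*=16\zeta(3)$ - Rubin and Song (1995).

The equality cases show that the inequality has no slack. Making one side infinitely informative removes all errors on that side, but the errors on the other side grow by exactly as much.

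They also show why $k$ must not react to the noise. Suppose $k$ is chosen after observing $W$ on $x\le0$: it equals $k_-$ if $\ell(\xi_{k_-})>E\ell(\xi_1)$, and $k_+$ otherwise. The risk is then $E\max\{\ell(\xi_{k_-}),E\ell(\xi_1)\}$, which exceeds $E\ell(\xi_1)$.

Theorem 2 rests on the following deterministic inequality.

**Lemma 1** (Local and global majorities). *Let $\nu$ be a finite measure on $\mathbb R$ with an almost everywhere positive density. Put $\nu_-=\nu(-\infty,0]$ and $\nu_+=\nu(0,\infty)$. Let $K:\mathbb R^2\to[0,1]$ be measurable, with $\int K(x,t)\nu(dt)>0$ for all $x$, and suppose*

$$K(x,t)\ge K(x',t')\quad\text{whenever }x'\le x\le t\le t'\ \text{ or }\ t'\le t\le x\le x'. \tag{3.3}$$

*Define $h(x)=\int_{t>0}K(x,t)\nu(dt)-\int_{t\le0}K(x,t)\nu(dt)$. Then*

$$\nu\{x\le0:h(x)>0\}+\nu\{x>0:h(x)\le0\}\le\min(\nu_-,\nu_+).$$

To interpret Lemma 1, let each point guess its own side of zero by a vote that gives more weight to nearer points. The mass of wrong guesses is at most the mass obtained when all points follow the overall majority. The weights need not be symmetric.

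## 4 Efficient change point estimators with near-weak instruments

We return to model (2.1), without normality.

**Assumption 2** (Regularity of the identification strength and change fraction). *(i) $r_T\to\infty$ and $r_T=o(\sqrt T)$. (ii) $\epsilon T\le\tau\le(1-\epsilon)T$ for a known $\epsilon\in(0,1/2)$.*

### 4.1 The efficiency bound

Let $F$ be any distribution of $(y,X,Z)$ under which $m=\operatorname{vec}(Zy,ZX')$ has mean zero, positive definite variance $\Omega$ and finite fourth moments. We perturb $F$ so that the instruments become near-weak. Let $\tilde m$ be $m1\{|m|\le r_T^{1/2}\}$ minus its mean under $F$. Let $B_T=E_F(m\tilde m')$, so that $B_T\to\Omega$, and define

$$
\frac{dF_\mu}{dF}=1+\frac{\tilde m'B_T^{-1}\mu}{r_T}. \tag{4.1}
$$

For bounded $\mu$ and large $T$, this is a probability distribution under which $E(m)=\mu/r_T$.

Fix $\theta_1$, $\theta_2$ and $\mathcal A$. Let $\mathcal P_T(F)$ consist of the models with independent observations drawn from $F_{\mu_t}$, where $\mu_t=\operatorname{vec}(\Pi_t\theta_i,\Pi_t)$ in regime $i$, $\Pi_t\in\mathcal A$, and $\tau$ satisfies Assumption 2. All of them satisfy (2.1).

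**Theorem 3** (Efficiency bound). *Let Assumptions 1 and 2 hold. The estimators $\tilde\tau$ below may depend on $F$, $\theta_1$, $\theta_2$ and $\mathcal A$.*

*(i) If $\Pi(\theta_2-\theta_1)\neq0$ for all $\Pi\in\operatorname{conv}\mathcal A$, then*

$$
\lim_{b\to\infty}\liminf_{T\to\infty}\ \inf_{\tilde\tau}\ \sup_{\mathcal P_T(F)}
E\left[\ell\!\left(\frac{\mathcal I(\tilde\tau-\tau)}{r_T^2}\right)\wedge b\right]\ge R_\ell^*.
$$

*If $\mathcal A$ is convex, this holds already for a first-stage that switches at $\tau$ between two suitably chosen known values.*

*(ii) Otherwise, for all large $T$ and every estimator,*

$$\sup_{\mathcal P_T(F)}P\{|\tilde\tau-\tau|\ge(1/2-\epsilon)T-1\}\ge1/2.$$

Part (ii) applies, for example, to $\mathcal A=\{-1,1\}$. Relevance of the instrument in every period is therefore not sufficient for dating.

### 4.2 A feasible estimator

We cover two cases. In each, $\vartheta$ belongs to a known compact set $\Theta$ on which $\theta_1\ne\theta_2$.

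- **Unstable first-stage.** Here $\vartheta=(\theta_1,\theta_2)$. The set $\mathcal A$ is known, and every matrix in $\operatorname{conv}\mathcal A$ has full column rank.
- **Common first-stage.** Here $\vartheta=(\theta_1,\theta_2,\Pi)$ and $\mathcal A=\{\Pi\}$, with $\Pi$ of full column rank throughout $\Theta$.

The rate $r_T$ is treated as known. In the first case, this amounts to specifying the range $\mathcal A/r_T$ of the first-stage.

Let $S_{t,n}=\sum_{s=t+1}^{t+n}(m_s-Em_s)$. Let $E_t$ denote conditional expectation for a filtration to which $(m_t)$ is adapted. Matrix norms are Frobenius norms.

**Assumption 3** (Regularity of the moment conditions). *For some $\gamma>0$, $r_T\ge T^\gamma$. There are a known $C\ge1$, a constant $\kappa\in(0,1]$ and deterministic symmetric matrices $\Omega_t$ such that, for all $t$ and $n$:*

*(i) $E|E_tS_{t,n}|^2\le C$ and $E|S_{t,n}|^4\le Cn^2$;*

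*(ii) $E\big\|E_t(S_{t,n}S_{t,n}')-\sum_{s=t+1}^{t+n}\Omega_s\big\|\le Cn(n^{-\kappa}+r_T^{-\kappa})$;*

*(iii) the eigenvalues of $\Omega_t$ lie in $[1/C,C]$, and $\sum_t\|\Omega_t-\Omega_{t-1}\|\le C$.*

Assumption 3 permits autocorrelation and conditional heteroskedasticity. The long-run variance $\Omega_t$ is unknown. It may drift or jump, at $\tau$ or elsewhere.

Since information then accrues unevenly, we measure the dating error on the scale

$$H(t)=r_T^{-2}\sum_{s\le t}\mathcal I(\vartheta,\Omega_s).$$

When $\Omega_t$ is constant, this is the scale used in Theorem 3. The estimator is computed in three stages.

1. **Coefficients.** Let $(\hat a_i,\hat A_i)$ be $r_T$ times the average of $(Z_ty_t,Z_tX_t')$ over the first ($i=1$) or last ($i=2$) $\lfloor\epsilon T\rfloor$ observations. Estimate $\theta_i$ by $\hat A_i^+\hat a_i$, using the Moore–Penrose inverse. In the common case, estimate $\Pi$ by $\hat A_1$. Obtain $\hat\vartheta$ by rounding to the nearest point of a fixed maximal $\eta_T$-separated subset of $\Theta$, where $\eta_T=(r_T/\sqrt T)^{1/2}$.

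2. **Weights.** Let $n=\lceil r_T^{3/2}\rceil$, $J=\lceil r_T^{1/4}\rceil$ and $N=r_T^2/n$. For $1\le j\le T/n$, let $M_j$ be the sum of $m_t$ over the $j$th block of $n$ observations. For $j>J$, let $\hat\Omega_j$ be $(nJ)^{-1}\sum_{i=j-J}^{j-1}M_iM_i'$ with its eigenvalues clipped to $[1/C,C]$. For $j\le J$, let it be the identity. Compute $(\hat w_j,\hat c_j,\hat{\mathcal I}_j)$ from (2.3) at $(\hat\vartheta,\hat\Omega_j)$.

3. **Date.** Set

$$
\hat L_j=-\sum_{i\le j}\Big(\frac{\hat w_i'M_i}{r_T}-\frac{\hat c_i}{N}\Big),\qquad
\hat H_j=\frac1N\sum_{i\le j}\hat{\mathcal I}_i.
$$

The estimator is $\hat\tau_F=n\hat a$, where the block index $\hat a$ minimizes $\sum_j\ell(\hat H_a-\hat H_j)\hat{\mathcal I}_je^{\hat L_j}$.

The rounding in stage 1 is Le Cam's discretization device - van der Vaart (1998, Section 5.7).

**Theorem 4** (Efficiency of the feasible estimator). *Let Assumption 1 hold. In either of the two cases, let $\mathcal P_T$ be the class of models (2.1) satisfying Assumptions 2 and 3 with fixed constants. For every $b<\infty$,*

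$$
\limsup_{T\to\infty}\ \sup_{\mathcal P_T}E\big[\ell\big(H(\hat\tau_F)-H(\tau)\big)\wedge b\big]\le R_\ell^*.
$$

*For each $F$ as in Section 4.1 and each $\vartheta\in\Theta$, the class $\mathcal P_T$ contains $\mathcal P_T(F)$ for large $T$, provided $C$ is large enough. In that case $R_\ell^*$ is the asymptotic minimax risk, in the sense of Theorem 3.*

With a constant long-run variance, the best worst-case asymptotic mean absolute error is therefore $4\log2\cdot r_T^2/\mathcal I$ observations. For mean squared error it is $16\zeta(3)\,r_T^4/\mathcal I^2$.

## 5 Efficiency gains from a common first-stage

Restrictions on the first-stage affect the bound only through $\mathcal I$. Partition $\Omega$ into the blocks for $Z_ty_t$ and $\operatorname{vec}(Z_tX_t')$, and let $\delta=\theta_2-\theta_1$.

**Theorem 5** (Information comparison). *(i) If $\mathcal A=\{\Pi\}$, then $\mathcal I$ equals*

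$$\mathcal I_{com}(\Pi)=\delta'\Pi'(\Omega_{yy}-\Omega_{yx}\Omega_{xx}^{-1}\Omega_{xy})^{-1}\Pi\delta.$$

*(ii) Let $p=q=1$ and $\mathcal A=[\underline\pi,\overline\pi]$ with $\underline\pi>0$. Let $\rho_i$ be the correlation between $Z_t(y_t-X_t\theta_i)$ and $Z_tX_t$ implied by $\Omega$. If $\rho_1\rho_2\le0$, then $\mathcal I=\mathcal I_{com}(\underline\pi)$. If $\rho_1\rho_2>0$, then*

$$\mathcal I\ge\{1-\min(\rho_1^2,\rho_2^2)\}\,\mathcal I_{com}(\underline\pi),$$

*with equality for all sufficiently large $\overline\pi$.*

Part (i) is the counterpart for dates of the gain found by ABZ: stable first-stage moments remove part of the noise in the structural moments. Qu and Perron (2007) find a related gain from stable equations in systems of regressions.

Part (ii) shows how much instability can take away. It inflates the mean absolute error by a factor of at most $1/\{1-\min(\rho_1^2,\rho_2^2)\}$, however often the first-stage changes.

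For comparison, take a common scalar first-stage and constant $\Omega$. The standard small-shift formula for least squares - Bai (1997), which we do not re-derive here - gives a mean absolute error of $3r_T^2\Omega_{yy}/(\Pi\delta)^2$. This is the bound multiplied by $3/\{4\log2\,(1-\varrho^2)\}$, where $\varrho^2=\Omega_{yx}^2/(\Omega_{yy}\Omega_{xx})$. The factor can be arbitrarily large.

## 6 Conclusion

In the Gaussian model and for convex losses, means that vary freely within two known convex sets lead to the same limiting minimax dating risk as the closest pair of means. This yields the efficiency bound for a change point identified by near-weak instruments, and an estimator that attains it without estimating the first-stage path.

The results concern one structural change, deterministic paths, and a first-stage that is either common or confined to a known set. We have not determined the minimax risk when the first-stage responds to past shocks, nor studied the feasible estimator in small samples.

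## Appendix: Proof of theoretical results

Two devices below are standard. Identity (A.1) writes a loss as a mixture of binary losses, as in Ehm et al. (2016). Identity (A.2) is a change of measure of the kind used by Dieker and Yakir (2014). Lemma 1 was suggested by the fact that the autocorrelation of a unimodal function is unimodal - Hodges and Lehmann (1954) - although the proof does not use that fact.

**• Notation and two identities.**

Let $\dot\ell$ be the right derivative of $\ell$ if $\mathbb G=\mathbb R$, and let $\dot\ell(s)=\ell(s+1)-\ell(s)$ if $\mathbb G=\mathbb Z$. It is negative for $s<0$, positive for almost all $s\ge0$, and grows polynomially. For $a\in\mathbb G$,

$$
\ell(a)=\int_{\mathbb G}|\dot\ell(s)|\,\big(1\{0\le s<a\}+1\{a\le s<0\}\big)\,ds. \tag{A.1}
$$

Let $\Lambda^s(t)=\Lambda(s+t)/\Lambda(s)$. For every nonnegative measurable functional $\Phi$,

$$
E\,\Phi(\Lambda^s)=E[\Lambda(-s)\Phi(\Lambda)],\qquad E[\Lambda(s)\Phi(\Lambda^s)]=E\,\Phi(\Lambda). \tag{A.2}
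$$

Indeed, tilting by $\Lambda(-s)$ preserves the covariance of the Gaussian process $\log\Lambda$. It adds $\mathcal I(|t|+|s|-|t+s|)/2$ to its mean at $t$. The new mean is $\mathcal I(|s|-|t+s|)/2$, which is that of $\log\Lambda^s(t)$. This proves the first identity. The second follows from it because $\Lambda(s)=1/\Lambda^s(-s)$.

Outside the proof of Lemma 1, $\nu$ denotes the almost surely finite random measure $\nu(dt)=|\dot\ell(-t)|\Lambda(t)\,dt$ on $\mathbb G$.

**• Proof of Lemma 1:**

Call $x$ *wrong* if $x\le0$ and $h(x)>0$, or if $x>0$ and $h(x)\le0$. Let $u^*=\min(\nu_-,\nu_+)$. Define $x_-(u)<0$ for $u\in(0,\nu_-)$, and $x_+(u)>0$ for $u\in(0,\nu_+)$, by

$$\nu(x_-(u),0)=u,\qquad\nu(0,x_+(u))=u.$$

These maps carry Lebesgue measure to $\nu$ on the two half-lines.

*Step 1: a wrong point has $u\le u^*$.* Suppose $x=x_+(u)$ is wrong. By (3.3), $K(x,t)\ge K(x,0)$ on $[0,x]$, and $K(x,t)\le K(x,0)$ for $t\le0$. Hence

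$$
K(x,0)\,u\le\int_{t>0}K(x,t)\nu(dt)\le\int_{t\le0}K(x,t)\nu(dt)\le K(x,0)\,\nu_-.
$$

If $K(x,0)=0$, both integrals vanish, which is excluded. So $u\le\nu_-$, and therefore $u\le u^*$. The argument for $x_-(u)$ is symmetric.

*Step 2: for $u<u^*$, the points $x_-=x_-(u)$ and $x_+=x_+(u)$ are not both wrong.* Let $D(t)=K(x_-,t)-K(x_+,t)$. By (3.3), $D$ is nonnegative on $(-\infty,x_-]$, nonincreasing on $[x_-,x_+]$, and nonpositive on $[x_+,\infty)$. Therefore

$$
h(x_-)-h(x_+)\le\int_0^{x_+}D\,d\nu-\int_{x_-}^0D\,d\nu\le D(0)u-D(0)u=0.
$$

This rules out $h(x_-)>0\ge h(x_+)$.

Up to null sets, the wrong points on the two half-lines thus correspond to disjoint subsets of $(0,u^*)$. Their total mass is at most $u^*$. ∎

**• Proof of Theorem 2:**

The objective in (3.2) is finite, convex and coercive. Its smallest minimizer exceeds $s$ if and only if its right derivative, or forward difference, at $s$ is negative. Substituting $x=s+t$ and dividing by $\Lambda(s)$ gives

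$$
\xi_k>s\iff\int\dot\ell(-t)\,k(t+s)\,\Lambda^s(t)\,dt<0.
$$

Let

$$h(x)=\int_{t>0}k(t-x)\nu(dt)-\int_{t\le0}k(t-x)\nu(dt).$$

By (A.2),

$$
P(\xi_k>s)=E[\Lambda(-s)1\{h(-s)>0\}],\qquad P(\xi_k\le s)=E[\Lambda(-s)1\{h(-s)\le0\}].
$$

Insert these in (A.1), put $x=-s$, and use Tonelli's theorem:

$$
E\ell(\xi_k)=E\big[\nu\{x\le0:h(x)>0\}+\nu\{x>0:h(x)\le0\}\big]. \tag{A.3}
$$

For $k\equiv1$ we have $h\equiv\nu_+-\nu_-$, so

$$E\ell(\xi_1)=E\min(\nu_-,\nu_+). \tag{A.4}$$

If $\mathbb G=\mathbb R$, apply Lemma 1 with $K(x,t)=k(t-x)$. If $\mathbb G=\mathbb Z$, spread the mass of $\nu$ at each integer $t$ uniformly over $(t-1,t]$, and apply it with $K(x,t)=k(\lceil t\rceil-\lceil x\rceil)$. This leaves the masses in (A.3) and (A.4) unchanged. In both cases the conditions of the lemma hold, so (A.3) is at most (A.4).

*Finiteness.* The variables $\nu_-$ and $\nu_+$ are independent, so (A.4) is at most $E\sqrt{\nu_-}\,E\sqrt{\nu_+}$. Split each half-line into unit intervals and use subadditivity of the square root. Since $E\sqrt{\Lambda(j)}=e^{-\mathcal I|j|/8}$ and $W$ has stationary independent increments, the $j$th interval contributes at most a polynomial in $|j|$ times $e^{-\mathcal I|j|/8}$. The sum is finite.

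*Equality.* Let $\mathbb G=\mathbb R$ and $k=k_+$. Then $h(x)>0$ for $x>0$, and $h(x)=\nu_+-\nu[x,0]$ for $x\le0$. The mass in (A.3) is therefore exactly $\min(\nu_-,\nu_+)$. The case $k_-$ is symmetric.

*Absolute loss.* By Dufresne (1990), $\int_0^\infty e^{W(t)-t/2}dt$ has the law of $2/\mathcal E$, where $\mathcal E$ is standard exponential. With two independent copies, (A.4) gives

$$
R_\ell^*=E\frac{2}{\max(\mathcal E_1,\mathcal E_2)}=4\int_0^\infty\frac{e^{-x}-e^{-2x}}{x}\,dx=4\log2.\qquad∎
$$

Both lower bounds use the following lemma.

**Lemma 2.** *Let $V_M=E\inf_{a\in\mathbb G}\int_{[0,M]}\ell(a-x)\Lambda(x)\,dx$. Then $\liminf_{M\to\infty}V_M/M\ge E\ell(\xi_1)$.*

*Proof.* By (A.1), for every $a$ the integral is at least

$$
\int_{[0,M]}\min\Big\{\int_{[0,s]}|\dot\ell(s-x)|\Lambda(x)dx,\ \int_{(s,M]}|\dot\ell(s-x)|\Lambda(x)dx\Big\}\,ds.
$$

Factor out $\Lambda(s)$ and use the second identity in (A.2). The minimum then has expectation $E\min\{\nu[-s,0],\nu(0,M-s]\}$. For fixed $A$, keep only $s\in[A,M-A]$ to obtain

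$$\liminf_{M\to\infty}V_M/M\ge E\min\{\nu[-A,0],\nu(0,A]\}.$$

Let $A\to\infty$, and use monotone convergence and (A.4). ∎

**• Proof of Theorem 1:**

*Part (i).* The variables $w'(m_t-\mu_t)$ are independent $\mathcal N(0,\mathcal I)$. By (2.4), as processes on $-\tau\le x\le T-\tau$,

$$e^{L(\tau+x)-L(\tau)}\overset{d}{=}e^{-g(x)}\Lambda(x).$$

Here $g(x)$ is the sum of the nonnegative numbers $|w'\mu_t-c|-\mathcal I/2$ over the observations between the dates $\tau$ and $\tau+x$. Let $k=e^{-g}$ on this range and $k=0$ outside it. Then $k$ satisfies the conditions of Theorem 2. The minimizer $\xi_k$ lies in the range, because $\ell$ is strictly monotone on each half-line. Hence $\hat\tau-\tau$ has the law of $\xi_k$, and Theorem 2 applies.

*Part (ii).* In the two-point model, the likelihood ratio of date $j$ to date $0$ is $e^{L(j)}$. Under date $0$, this process has the law of $\Lambda$ on $\{0,\dots,T\}$. The risk of any estimator, averaged over the $T+1$ dates, is therefore at least $V_T/(T+1)$. Apply Lemma 2.

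*Part (iii).* In the two-point model, interpolate $L$ between integers by independent Brownian bridges with variance parameter $\mathcal I$. Then $e^{L(\tau+x)-L(\tau)}$ has the law of $\Lambda$ on the real interval $[-\tau,T-\tau]$. By Theorem 2 and Brownian scaling, the median of the density proportional to $e^L$ on $[0,T]$ has mean absolute error at most $4\log2/\mathcal I$.

Round this median at random to an adjacent integer, preserving its conditional mean. Since $\tau$ is an integer, the mean absolute error is unchanged. Part (ii) now gives the claim. ∎

**• Proof of Theorem 3:**

Write $r=r_T$. Each $\mu_i^*$ is a finite convex combination of points $\operatorname{vec}(\Pi\theta_i,\Pi)$ with $\Pi\in\mathcal A$. In regime $i$, draw the $\Pi_t$ independently with these weights. Since (4.1) is affine in $\mu$, the observations are then independent, with law $F_1=F_{\mu_1^*}$ up to $\tau$ and $F_2=F_{\mu_2^*}$ afterwards.

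The supremum over deterministic paths is at least the average over these draws, so it suffices to consider this two-point model. If $\mathcal A$ is convex, the two-point model itself belongs to $\mathcal P_T(F)$.

*Part (i).* Let $\lambda=\log(dF_1/dF_2)$. By (4.1), $\sup|\lambda|=O(r^{-1/2})$ and

$$\lambda=-\tilde m'B_T^{-1}\Delta/r+O(|\tilde m|^2/r^2).$$

Hence $r^2E\lambda^2\to\mathcal I$ under both laws. Expanding the identities $E_{F_2}e^\lambda=E_{F_1}e^{-\lambda}=1$ gives

$$r^2E_{F_2}\lambda\to-\mathcal I/2,\qquad r^2E_{F_1}\lambda\to\mathcal I/2.$$

Let $\tau_x=\lfloor T/2\rfloor+\lfloor xr^2/\mathcal I\rfloor$, which satisfies Assumption 2 for fixed $x$ and large $T$. Let $\Lambda_T(x)$ be the likelihood ratio of $\tau_x$ to $\tau_0$. By Lindeberg's theorem, under $\tau_0$ its finite-dimensional distributions converge to those of $\Lambda(x)=e^{W(x)-|x|/2}$.

Let $\ell_b=\ell\wedge b$, a bounded Lipschitz function. For a finite grid $\mathcal X\subset[0,M]$, the maximal risk of any estimator is at least

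$$
E_{\tau_0}\inf_a\frac1{|\mathcal X|}\sum_{x\in\mathcal X}\ell_b(a-x)\Lambda_T(x)-o(1).
$$

The infimum is a continuous nonnegative function of $(\Lambda_T(x))_{x\in\mathcal X}$. Apply Fatou's lemma as $T\to\infty$. Apply it again along finer uniform grids, for which the Riemann sums converge uniformly in $a$. This gives the lower bound

$$M^{-1}E\inf_a\int_0^M\ell_b(a-x)\Lambda(x)\,dx.$$

The infimum can be restricted to $a\in[0,M]$, so for large $b$ this equals $V_M/M$. Lemma 2 completes the argument.

*Part (ii).* Here $\mu_1^*=\mu_2^*$, so the law of the data in the two-point model does not depend on $\tau$. The dates $\lceil\epsilon T\rceil$ and $\lfloor(1-\epsilon)T\rfloor$ are at least $(1-2\epsilon)T-2$ apart. Every estimate misses one of them by at least half this distance, so one of the two probabilities is at least $1/2$. ∎

**• Proof of Theorem 4:**

Write $r=r_T$, and let $C'$ denote constants that are uniform over $\mathcal P_T$. Take any sequence of models in $\mathcal P_T$. We show that, along a subsequence, $H(\hat\tau_F)-H(\tau)$ converges in law to some $\xi_k$ as in Theorem 2, with $\mathbb G=\mathbb R$ and unit information. Since $\ell\wedge b$ is bounded and continuous, the first claim follows.

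By the maximum theorem and uniqueness of $\Delta$, the triple $(w,c,\mathcal I)$ is continuous in $(\vartheta,\Omega)$. On the compact parameter set it is therefore bounded and uniformly continuous, and $\mathcal I$ is bounded away from zero.

*Step 1: coefficients.* By Assumption 3(i),

$$(\hat a_i,\hat A_i)=(\bar\Pi_i\theta_i,\bar\Pi_i)+O_P(r/\sqrt T)$$

for some $\bar\Pi_i\in\operatorname{conv}\mathcal A$. The smallest singular value of $\bar\Pi_i$ is bounded away from zero. Thus $|\hat\vartheta-\vartheta|\le3\eta_T$ with probability tending to one.

Only a bounded number of grid points are this close to $\vartheta$. We may therefore replace $\hat\vartheta$ by a deterministic $\vartheta_T$ with $|\vartheta_T-\vartheta|\to0$, provided that the errors for finitely many such sequences converge jointly to the same random variable. After this replacement, $\hat w_j$ is predictable with respect to the blocks.

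*Step 2: weights.* Let $S_j=M_j-EM_j$, and let $\mathbb E_j=E_{(j-1)n}$. Let $(w_j,c_j,\mathcal I_j)$ be (2.3) evaluated at $(\vartheta,\Omega_{jn})$.

Clipping is the projection onto a convex set containing $\Omega_{jn}$, so it cannot increase the error of $\hat\Omega_j$. For $j>J$, this error has four sources:

- Replacing $M_i$ by $S_i$ contributes $O(\sqrt n/r)$ in mean.
- Replacing $S_iS_i'$ by $\mathbb E_i(S_iS_i')$ contributes $O(J^{-1/2})$, by orthogonality of martingale differences.
- Assumption 3(ii) contributes $O(r^{-\kappa})$.
- The variation of $\Omega_t$ over blocks $j-J,\dots,j$ contributes terms whose sum over $j$ is $O(J)$.

The first $J$ blocks contribute $O(J)$ in total. Hence, with $\kappa'=\min(\kappa,1/8)$, every set $\mathcal J$ of blocks satisfies

$$
\sum_{j\in\mathcal J}E\Big[\|\hat\Omega_j-\Omega_{jn}\|+\frac rn|\mathbb E_jS_j|\Big]\le C'(J+|\mathcal J|r^{-\kappa'}). \tag{A.5}
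$$

Let $j_0=\lfloor\tau/n\rfloor$ and

$$
e_j=|\hat w_j-w_j|+|\hat c_j-c_j|+|\hat{\mathcal I}_j-\mathcal I_j|+\frac rn|\mathbb E_jS_j|.
$$

We claim that

$$
E\sup_{z\ge1}\frac1{zN}\sum_{|j-j_0|\le zN}e_j\to0. \tag{A.6}
$$

Fix $\eta>0$. By uniform continuity, for large $T$ each $e_j$ is at most $\eta$ plus a constant $C_\eta$ times the bracket in (A.5). For the bracket, bound the supremum by twice the sum over the $O(\log T)$ relevant dyadic values of $z$. The expectation of this sum is $O(J/N+r^{-\kappa'}\log T)=o(1)$. Since $\eta$ is arbitrary, (A.6) follows.

*Step 3: local limit.* Let $D_j=S_j-\mathbb E_jS_j$, and let $\bar\mu_j$ be the average of $\mu_t$ over block $j$. Then

$$
\hat L_j-\hat L_{j-1}=-\frac{\hat w_j'D_j}{r}-\frac{w_j'\bar\mu_j-c_j}{N}+O(e_j/N). \tag{A.7}
$$

Define $x_{j_0}=0$ and $x_j-x_{j-1}=\mathcal I_j/N$. Except in the block $j_0+1$, $\bar\mu_j$ belongs to the set $\mathcal C_i$ of its regime. By (2.4), the second term in (A.7) therefore contributes

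$$-|x_j|/2-g_T(x_j)+O(1/N)$$

to $\hat L_j-\hat L_{j_0}$. After linear interpolation, $g_T$ is deterministic, zero at zero, nonincreasing on the left, nondecreasing on the right, and Lipschitz uniformly in $T$. By Assumption 2, its domain expands to $\mathbb R$. By the Arzelà–Ascoli theorem, $g_T\to g$ locally uniformly along a subsequence, and $g$ has the same properties.

Fix $z$, and consider the blocks $|j-j_0|\le zN$. By Doob's and the Cauchy–Schwarz inequalities, the largest partial sum of $(\hat w_j-w_j)'D_j/r$ has second moment at most

$$C'N^{-1}\sum_j\big(E|\hat w_j-w_j|^4\big)^{1/2}.$$

This tends to zero by (A.6) and boundedness of the weights. Here and below, sums running backwards from $j_0$ are treated as differences of forward sums.

Next consider the martingale differences $w_j'D_j/r$. Since $w_j'\Omega_{jn}w_j=\mathcal I_j$, Assumption 3 implies that their cumulative conditional variances differ from the increments of $x_j$ by $o_P(1)$. Their fourth moments sum to $O(1/N)$. The martingale functional central limit theorem - Durrett and Resnick (1978) - shows that their partial sums, indexed by $x_j$, converge to Brownian motion.

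Thus $\hat L_j-\hat L_{j_0}$, as a function of $x_j$, converges weakly and locally uniformly to

$$W(x)-|x|/2-g(x).$$

Neither $W$ nor $g$ depends on the choice of $\vartheta_T$.

On the same range of blocks, both $\hat H_j-\hat H_{j_0}$ and $H(jn)-H(\tau)$ equal $x_j+o_P(1)$ uniformly. For the first, use (A.6). For the second, use uniform continuity and the fact that $\Omega_t$ oscillates by more than $\eta$ in at most $C/\eta$ blocks.

*Step 4: tails.* By Doob's inequality, the largest partial sum of $\hat w_j'D_j/r$ over $|j-j_0|\le zN$ has second moment at most $C'z$. Apply Chebyshev's inequality over dyadic $z\ge z_0$, and use (A.6), (A.7) and $g_T\ge0$. With probability at least $1-C'/z_0-o(1)$,

$$
\hat L_j-\hat L_{j_0}\le-|x_j|/4\quad\text{for all }|j-j_0|\ge z_0N.
$$

Moreover, $|\hat H_j-\hat H_{j_0}|\le C'|x_j|$ for all $j$.

*Step 5: the minimizer.* Consider the convex functions

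$$
Q_T(a)=\frac1N\sum_j\ell(a-\hat H_j+\hat H_{j_0})\,\hat{\mathcal I}_j\,e^{\hat L_j-\hat L_{j_0}}.
$$

By Steps 3 and 4 and the polynomial growth of $\ell$, their finite-dimensional distributions converge to those of

$$Q(a)=\int\ell(a-x)\,e^{-g(x)}\,e^{W(x)-|x|/2}\,dx.$$

The function $Q$ is coercive. It is also strictly convex, because $\dot\ell(a'-x)>\dot\ell(a-x)$ whenever $a<x<a'$.

Finite-dimensional convergence of convex functions to a limit with a unique minimizer implies convergence of their minimizers - see Hjort and Pollard (1993). The point $\hat H_{\hat a}-\hat H_{j_0}$ minimizes $Q_T$ over a grid of mesh $O(1/N)$, so it lies within one mesh of an unrestricted minimizer. It therefore converges in law to $\xi_k$ with $k=e^{-g}$.

In particular $\hat a-j_0=O_P(N)$, and Step 3 gives the same limit for $H(\hat\tau_F)-H(\tau)$. The convergence is joint over finitely many sequences $\vartheta_T$, with the same limit, as Step 1 requires.

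*The second claim.* Under $\mathcal P_T(F)$, the observations are independent, $m_t$ has bounded fourth moments, and $\operatorname{Var}(m_t)=\Omega+O(1/r)$. So Assumption 3 holds with $\Omega_t=\Omega$ and $C$ large enough. Theorem 3(i) then gives the matching lower bound. ∎

**• Proof of Theorem 5:**

*Part (i).* Here $\Delta=\operatorname{vec}(\Pi\delta,0)$, and the partitioned inverse formula gives the result.

*Part (ii).* Let

$$\beta=\Omega_{yx}/\Omega_{xx},\qquad \sigma^2=\Omega_{yy}-\beta^2\Omega_{xx},\qquad a_i=(\theta_i-\beta)\sqrt{\Omega_{xx}}/\sigma.$$

Then $\rho_i=-a_i/\sqrt{1+a_i^2}$, and

$$
\Omega_{xx}\,\mathcal I=\min_{\pi_1,\pi_2\in\mathcal A}\big\{(\pi_2a_2-\pi_1a_1)^2+(\pi_2-\pi_1)^2\big\},\qquad
\Omega_{xx}\,\mathcal I_{com}(\underline\pi)=\underline\pi^2(a_2-a_1)^2.
$$

If $a_1a_2\le0$, both terms in the minimum are smallest at $\pi_1=\pi_2=\underline\pi$.

Otherwise, by symmetry, suppose $0<a_1<a_2$. Minimizing over all real $\pi_1$ gives $\pi_2^2(a_2-a_1)^2/(1+a_1^2)$, attained at $\pi_1=\pi_2(1+a_1a_2)/(1+a_1^2)\ge\pi_2$. This value is smallest at $\pi_2=\underline\pi$, and the corresponding $\pi_1$ belongs to $\mathcal A$ when $\overline\pi$ is large enough. Finally, $1/(1+a_1^2)=1-\min(\rho_1^2,\rho_2^2)$. ∎
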